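# Low-Order Independence, but not Low-Order Range, Guarantees Modularity in Nonnegative Efficient Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many variables must be examined together to know that an efficient neural code will keep them apart? A nonnegative, energy-efficient linear autoencoder gives each of $d$ sources its own neurons when their joint range is wide enough in every direction. We ask what can be concluded from groups of only $k$ sources. Rectangular ranges guarantee nothing, even for $k=d-1$. Statistical independence is different. For arbitrary marginals, $k$-wise independence guarantees a modular optimum exactly when $k\ge1+\sqrt d$. For unskewed sources extending $m$ standard deviations from their means, the order needed does not grow with $d$ and is set by the zeros of the Hermite polynomials. We determine it exactly for most $m$ and to within two for all $m$. It is $5$ for sinusoids, $11$ for $m=3$, and asymptotically $m^2/2$. We extend the guarantee to skewed and to linearly mixed sources. Finally, for every $k$ we construct $k$-wise independent sources for which every active neuron in every optimal code is tuned equally strongly to all $d$ sources.

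## 1 Introduction

Some neurons follow one task variable and others follow many. A simple model accounts for both: firing rates are nonnegative, and the code minimises the energy spent on activity and weights. Whittington et al. (2023) showed that such a code separates mutually independent sources. Dorrell et al. (2025) showed that independence is not needed, and that modularity depends on whether the convex hull of the data contains a certain ellipsoid. Dorrell et al. (2026) extended this criterion to linear mixtures.

These hypotheses concern all the sources at once. In practice one controls a few at a time. A fractional factorial experiment balances every $k$ of its variables, and the disentangling objective of Roth et al. (2023) makes the range of every pair rectangular. So we ask: if every $k$ sources look unrelated, how large must $k$ be before the whole code has to be modular?

The answer depends on what "unrelated" means. If it means a rectangular range, no $k<d$ is enough. If it means statistical independence, the threshold is $1+\sqrt d$, and it falls to a constant once the marginals are fixed. Our main result locates this constant for unskewed marginals. For example, any number of variables, each uniform on nine equally spaced levels, must modularise if every five are independent. They can mix if only every four are.

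We then treat skewed and linearly mixed sources, and bound the energy that mixing can save below the threshold. Earlier work, including the origins of our techniques, is discussed in Appendix A.

## 2 Modularisation of $k$-wise Independent Sources

### 2.1 Preliminaries

A dataset is a finitely supported distribution of a vector $s\in\mathbb R^d$ of nonconstant sources. Angle brackets denote averages. Given $\lambda>0$ and $d_z>d$ neurons, the problem of Dorrell et al. (2025) is

$$
\min\ \langle\|z\|^2\rangle+\lambda\big(\|W_{\rm in}\|_F^2+\|W_{\rm out}\|_F^2\big)
\quad\text{s.t.}\quad z=W_{\rm in}s+b_{\rm in}\ge0,\quad s=W_{\rm out}z+b_{\rm out}.\tag{1}
$$

A code is *modular* if each neuron depends on at most one source. The sources *modularise* if every optimum is modular, and *mix* if none is. The results of this section hold for all $\lambda>0$ and $d_z>d$.

Sources are *$k$-wise independent* if every set of at most $k$ of them is mutually independent. They are *$k$-wise range independent* if the support of every such set is the product of its marginal supports.

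Put $\bar s=s-\langle s\rangle$ and $\sigma_j^2=\langle\bar s_j^2\rangle$, and define

$$
a_j=\min\{-\min\bar s_j,\ \max\bar s_j\},\qquad m_j=a_j/\sigma_j,\qquad\gamma_j=\langle\bar s_j^3\rangle/\sigma_j^3 .
$$

We call $m_j$ the *reach* of source $j$. It is the distance from the mean to the nearer end of the range, in standard deviations. A source is *unskewed* if $\gamma_j=0$.

Finally, $\xi_n$ is the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_n$. For $n=1,\dots,5$ the values of $\xi_n^2$ are $0,\ 1,\ 3,\ 3+\sqrt6,\ 5+\sqrt{10}$.

### 2.2 Intuition for the Order of Independence

Consider uncorrelated sources with unit variance and reach $m$. A neuron with unit weight on one source needs a baseline rate of $m$ to stay nonnegative. Mixing pays if some other unit weight vector needs less.

Let $s_1,s_2$ be independent fair signs and let $s_3=s_1s_2$. Every pair is independent and visits all four corners of its square. But $s_1+s_2+s_3\in\{-1,3\}$, so the unit weight vector along the diagonal needs baseline $1/\sqrt3<1$, and the sources mix. Corollary 2.3 of Dorrell et al. (2025), which deduces modularity from pairwise extreme-point independence, therefore fails as stated. It holds when all $2^d$ corners are present, and their main criterion is unaffected.

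Now spread the weights evenly over many sources. Under full independence the neuron's input is nearly Gaussian, and its long tail demands a large baseline. But $(2n-1)$-wise independence fixes only $2n-1$ moments. The $n$-point Gauss–Hermite rule shares those moments with the Gaussian and never goes below $-\xi_n$. This suggests a transition at $m=\xi_n$.

Two things remain to be shown. A short-tailed input must be realised by sources with exactly the prescribed marginals. Conversely, all unequal weights must be ruled out. A central limit theorem cannot do that, because the required inequality becomes an equality at the coordinate axes.

### 2.3 Precise Conditions on the Order of Independence

Proofs are in Appendices B–D. We start with no assumption on the marginals.

**Theorem 2.1.** *Let $d\ge3$ and $2\le k\le d$.*

*(a) If $k>1+\sqrt d$, then $k$-wise independent sources modularise. If $k=1+\sqrt d$, some optimum is modular.*

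*(b) If $k<1+\sqrt d$, there are sources that are $k$-wise independent and $(d-1)$-wise range independent, and that mix.*

Our main result removes the dependence on $d$.

**Theorem 2.2.** *(a) Let $n\ge3$. Any number of $(2n-1)$-wise independent unskewed sources modularise, provided that*

$$m_j^2\le\xi_n^2-\tfrac12\quad\text{for all }j.$$

*Their marginals may differ.*

*(b) Let $n\ge1$, and let $\mu$ be any finitely supported law with reach $m>\xi_n$. For all large $d$ there are $d$ sources, each with law $\mu$, that are $2n$-wise independent and $\lfloor d/2\rfloor$-wise range independent, and that mix.*

Let $k^*(\mu)$ be the least $k$ such that $k$-wise independent sources with marginal $\mu$ modularise in every dimension.

**Corollary 2.3.** *Let $\mu$ be unskewed with reach $m$. Then $m\ge1$. If $m=1$, then $\mu$ is uniform on two points and $k^*(\mu)=4$. Otherwise choose $n\ge3$ with $\xi_{n-1}<m\le\xi_n$. Then*

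$$k^*(\mu)=2n-1\quad\text{if }m^2\le\xi_n^2-\tfrac12,$$

*and $2n-1\le k^*(\mu)\le2n+1$ in any case. As $m\to\infty$,*

$$k^*(\mu)=\tfrac12m^2+\big(2^{1/3}\alpha+o(1)\big)m^{2/3},$$

*where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$.*

The numbers $\xi_n^2$, $n\ge2$, are at least $2$ apart, and their average spacing tends to $4$. So the exact formula covers at least three quarters of each interval of $m^2$, and asymptotically seven eighths of all values.

| Squared reach | $k^*$ | Examples |
|---|---|---|
| $m^2=1$ | 4 | fair binary variable |
| $1<m^2\le2.5$ | 5 | uniform on 3 to 11 equally spaced levels; $\cos(\pi t/N)$ with $t$ uniform on $\{1,\dots,2N\}$, $N\ge2$ |
| $3<m^2\le4.94$ | 7 | any symmetric law with range $\pm2\sigma$ |
| $5.45\le m^2\le7.66$ | 9 | any symmetric law with range $\pm2.5\sigma$ |
| $8.17\le m^2\le10.55$ | 11 | any symmetric law with range $\pm3\sigma$ |

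### 2.4 Skewed Sources

For skewed sources the reach alone does not bound the order, but one further number does.

**Theorem 2.4.** *(a) Let $n\ge2$, and suppose that $m_j\le\xi_n$ and $m_j|\gamma_j|\le\Gamma$ for all $j$. Then $k$-wise independent sources modularise whenever*

$$k\ge2n+\sqrt n+(n-1)\Gamma/\xi_n^2 .$$

*In particular, if all reaches are at most $m$, an order $(1+o(1))(m^2/2+\Gamma/4)$ suffices as $m^2+\Gamma\to\infty$.*

*(b) For every $k\ge2$ there are $k$-wise independent sources with $m_j\le1$ and $m_j|\gamma_j|\le4k+2$ that mix.*

By Corollary 2.3 and part (b), neither of the constants $1/2$ and $1/4$ can be lowered.

## 3 Modularisation of Linearly Mixed Sources

Suppose that the network in (1) receives and reconstructs $As$, where $A$ has full column rank. Let $M=A^\top A$ and let $\Sigma$ be the source covariance. Following Dorrell et al. (2026), define a positive diagonal matrix $D$ and a symmetric matrix $F$ by

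$$
D_{jj}^2=\frac{\sigma_j^2+a_j^2+\lambda(M^{-1})_{jj}}{\lambda M_{jj}},\qquad F=\lambda DMD-\lambda M^{-1}-\Sigma .
$$

The matrix $C_{ij}=F_{ij}/(a_ia_j)$ has unit diagonal. It is the identity when $A=I$ and the sources are uncorrelated.

**Theorem 3.1.** *Let $\kappa>1$ and suppose that the eigenvalues of $C$ lie in $(0,\kappa^2)$. Let $n\ge2$, and suppose that $\kappa m_j\le\xi_n$ and $m_j|\gamma_j|\le\Gamma$ for all $j$. Then $k$-wise independent sources modularise whenever*

$$k\ge2n+2\kappa\sqrt n+\kappa^2(4+2\Gamma).$$

Thus an order $O(\kappa^2(1+m^2+\Gamma))$ is enough for the network to unmix sources of reach at most $m$. For minimum-volume unmixing, the order does not depend on $A$ at all.

**Corollary 3.2.** *Suppose that the hypotheses of Theorem 2.2(a) or 2.4(a) hold, and that $\max\bar s_j=-\min\bar s_j$ for all $j$. For every invertible $A$, the unique parallelotope of least volume containing the data $As$ is the image under $A$ of the sources' bounding box.*

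## 4 The Energy Saved by Mixed Codes

A failure of modularity could in principle involve only one weakly active neuron. We now show that it can involve the entire code. Put $\ell(x)=2\sqrt{\lambda(\lambda+1+x)}$. For uncorrelated sources with unit variance and common reach $m$, the best modular code in (1) costs $d\,\ell(m^2)$.

**Theorem 4.1.** *(a) Let $n\ge3$. If these sources are unskewed and $(2n-1)$-wise independent, every code costs at least $d\,\ell(\min\{m^2,\xi_n^2-\frac12\})$.*

*(b) Let $k\ge2$ and let $d>4k^2$ be a power of two. There are $d$ symmetric, three-valued, $k$-wise independent sources with unit variance and $m^2=5d/k$ whose optimal cost is at most $d\,\ell(20k)$. In every optimum, every active neuron has input weights of equal magnitude on all $d$ sources.*

For fixed $\lambda$ and unskewed sources with $m^2\ge k$, mixing therefore saves at most a factor $O(m/\sqrt k)$. The examples in (b) attain this order.

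## 5 Discussion

The range of the full dataset decides modularity, but the ranges of its projections do not reveal it. Low-order statistical independence does constrain the full range, because it fixes moments that only a wide distribution can have.

**Limitations & future work.** In the windows $\xi_n^2-\frac12<m^2\le\xi_n^2$, $n\ge3$, we determine $k^*$ only to within two. For skewed sources we show that each term of $m^2/2+\Gamma/4$ is needed, but not that their sum is. We assume exact $k$-wise independence and finite support, and we make no claim about nonlinear networks.

**Experimental design.** An orthogonal array of strength $k$ is a $k$-wise independent dataset with uniform marginals. For a fixed strength and number of levels, there are such arrays of size polynomial in $d$ (Hedayat et al., 1999). Corollary 2.3 gives the strength at which, in this model, the design cannot itself cause mixed selectivity.

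**Mixed selectivity.** Theorem 4.1 gives maximally mixed neurons in a task with a linear readout and no dependence among any $k$ variables. Finding no low-order dependence therefore does not rule out an energetic explanation of mixed tuning, unless the marginals are also taken into account.

## A Related Works

**Modularity.** The reduction of (1) to an inequality for the support function is due to Dorrell et al. (2025), and for mixtures to Dorrell et al. (2026). We include a short proof as Lemma B.1 so that ties are handled explicitly. Their criteria test a given joint distribution. Our results concern all joint distributions with given low-order marginals.

**Source separation.** Tatli and Erdogan (2021) and Hu and Huang (2023) prove identifiability under "sufficient scattering" assumptions. The determinant argument in Corollary 3.2 is theirs. What we add is that a bounded order of independence implies the scattering. Mesters and Zwiernik (2024) and Ribot et al. (2025) relax independence in component analysis through moment and cumulant tensors, without an energy or nonnegativity constraint.

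**Limited independence.** For equally weighted fair bits, the extreme value of a $k$-wise independent sum is a covering radius problem. Tietäväinen (1990) bounded it by Krawtchouk zeros, whose scaling limits are Hermite zeros. Bazzi (2017) proved a converse within a factor of two, using duality and interpolation. Benjamini et al. (2012) applied the classical moment problem to $k$-wise independence.

Our test function is a weighted form of the Hamming-ball eigenfunction used by Friedman and Tillich (2005), Navon and Samorodnitsky (2009) and Jordan et al. (2025). Separating large weights from small ones follows Montgomery-Smith (1990) and Diakonikolas et al. (2010). Our main technical step is Proposition B.5, which covers all weights and differing marginals at an additive loss of $1/2$ in $\xi_n^2$.

## B Conditions that Guarantee Modularity

We first reduce modularity to a lower bound on the maximum of a weighted sum. We then give one bound suited to large weights and one suited to small weights, and combine them.

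### B.1 The Modularity Criterion

Let $h(w)=\max w^\top\bar s$, with the maximum taken over the dataset. Call $w$ *mixed* if it has at least two nonzero entries. We use the notation of Section 3. For uncorrelated sources and $A=I$, we have $F=\operatorname{diag}(a_j^2)$.

**Lemma B.1.** *If $h(w)^2\ge w^\top Fw$ for all $w$, some optimum is modular. If the inequality is strict for every mixed $w$, the sources modularise. If it fails for some $w$, they mix.*

*Proof.* Put $W=W_{\rm in}A$ and $G=W^\top W$. All our datasets have nonsingular covariance, so reconstruction forces $W_{\rm out}W=A$, and $G$ is invertible. A neuron with row $w$ of $W$ has variance $w^\top\Sigma w$, and its least admissible mean is $h(-w)$. With minimum-norm input and output weights, the loss is

$$
L(W)=\operatorname{Tr}[(\Sigma+\lambda M^{-1})G]+\lambda\operatorname{Tr}[MG^{-1}]+\sum_{\text{rows }w}h(-w)^2.\tag{2}
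$$

This diverges as $W$ grows or loses rank, so an optimum exists. Put $L_0=2\lambda\operatorname{Tr}[MD]$. Expanding shows that

$$
L(W)=L_0+\lambda\operatorname{Tr}[M(G^{-1}-D)G(G^{-1}-D)]+\sum_{\text{rows }w}\big(h(-w)^2-w^\top Fw\big).\tag{3}
$$

The middle term is nonnegative. Since $F_{jj}=a_j^2$, a row that is not mixed contributes a nonnegative amount, and contributes zero for a suitable choice of sign. So the least modular loss is $L_0$, attained with $d$ neurons and $G=D^{-1}$. The first two claims follow.

If $h(w)^2<w^\top Fw$, add the row $-\sqrt\varepsilon\,w$ to this modular code. The middle term is $O(\varepsilon^2)$ and the last is a negative multiple of $\varepsilon$. So $L<L_0$ for small $\varepsilon$. ∎

Given $w$, set $u_j=a_j|w_j|$ and $y_j=\pm\bar s_j/a_j$, with the sign of $w_j$. Relabel so that $u_1\ge\dots\ge u_d\ge0$. Then

$$
h(w)=H(u):=\max\sum_ju_jy_j,\qquad\langle y_j\rangle=0,\quad\langle y_j^2\rangle=m_j^{-2},\quad\max y_j\ge1 .
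$$

For $A=I$, our task is to show that $H(u)>\|u\|$ whenever $u_2>0$.

### B.2 Large Weights

**Lemma B.2.** *Let the $y_j$ be $k$-wise independent and let $J<k$. The event that $y_1,\dots,y_J$ all take their maxima has positive probability. Given this event, the other variables are $(k-J)$-wise independent with unchanged marginals. In particular, $H(u)\ge u_1+\dots+u_J$.*

*Proof.* The first $J$ variables and any $k-J$ others are mutually independent. Given the event, the remaining sum has mean zero, so it is nonnegative somewhere. ∎

We call this *pinning* $J$ sources.

*Proof of Theorem 2.1(a).* Write $u=\sum_rc_r\mathbf 1_{\{1,\dots,r\}}$, where $c_r=u_r-u_{r+1}\ge0$ and $u_{d+1}=0$. Then

$$
\sum_{j\le J}u_j=\sum_rc_r\min(r,J),\qquad\|u\|\le\sum_rc_r\sqrt r.\tag{4}
$$

Pin $J=k-1$ sources. If $J\ge\sqrt d$, then $\min(r,J)\ge\sqrt r$ for all $r\le d$, so $H(u)\ge\|u\|$. If $J>\sqrt d$, the comparison is strict for $r\ge2$. When $u_2>0$, some such $r$ has $c_r>0$. ∎

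### B.3 Small Weights

The polynomial $\mathrm{He}_n$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{n-1}$. Hence $\sqrt{n-1}\le\xi_n\le2\sqrt n$, and there is a nonnegative unit vector $(v_0,\dots,v_{n-1})$ with

$$\xi_n=2\sum_{l=0}^{n-2}\sqrt{l+1}\,v_lv_{l+1}.$$

**Lemma B.3.** *Let $n\ge2$. Suppose that the sources are $(2n-1)$-wise independent, with $m_j\le m$ and $m_j|\gamma_j|\le\Gamma$. Let $\|u\|=1$ and $q=\sum_ju_j^4$, and assume $(n-2)q<1$. Then*

$$H(u)\ge\frac{\xi_n}{m}\sqrt{1-(n-2)q}-\frac{(n-1)\Gamma}{m^2}\,u_1 .$$

*Proof.* We construct $g$ with $\langle g^2\rangle=1$ and use $H(u)\ge\sum_ju_j\langle y_jg^2\rangle$.

First we equalise the sources. Take independent fair signs $\epsilon_j$, independent of the data, and put

$$x_j=\frac{m_j^2}{m}\,y_j+\sqrt{1-m_j^2/m^2}\;\epsilon_j .$$

Then $\langle x_j\rangle=0$, $\langle x_j^2\rangle=1$, $\langle y_jx_j\rangle=1/m$ and $|\langle y_jx_j^2\rangle|=m_j|\gamma_j|/m^2\le\Gamma/m^2$.

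For a set $T$, write $x_T=\prod_{j\in T}x_j$ and $u_T=\prod_{j\in T}u_j$. Let $E_l=\sum_{|T|=l}u_T^2$, and let $E_l^{(j)}$ be the same sum over sets omitting $j$. Then $E_0=E_1=1$, and for $l\ge1$,

$$(l+1)E_{l+1}=E_l-\sum_ju_j^4E_{l-1}^{(j)},\qquad\sum_ju_j^2E_{l-1}^{(j)}=lE_l .$$

The sequences $u_j^2$ and $E_{l-1}^{(j)}$ are oppositely ordered. Chebyshev's sum inequality with probability weights $u_j^2$ gives $\sum_ju_j^4E_{l-1}^{(j)}\le qlE_l$. Thus

$$(l+1)E_{l+1}\ge(1-lq)E_l,\tag{5}$$

and $E_0,\dots,E_{n-1}$ are positive. Define

$$g=\sum_{|T|\le n-1}g_Tx_T,\qquad g_T=v_{|T|}\,u_T/\sqrt{E_{|T|}} .$$

For $|T|,|U|\le n-1$, the product $y_jx_Tx_U$ involves at most $2n-1$ indices, so its average factorises. The average is $1/m$ if $T\triangle U=\{j\}$, is $\langle y_jx_j^2\rangle$ if $T=U\ni j$, and is zero otherwise. Likewise the $x_T$ are orthonormal, so $\langle g^2\rangle=1$. Therefore

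$$
\sum_ju_j\langle y_jg^2\rangle\ge\frac2m\sum_{l=0}^{n-2}v_lv_{l+1}(l+1)\sqrt{\frac{E_{l+1}}{E_l}}-\frac\Gamma{m^2}\sum_Tg_T^2\sum_{j\in T}u_j .
$$

Apply (5) to the first sum, and $\sum_{j\in T}u_j\le(n-1)u_1$ to the second. ∎

### B.4 Spacing of the Hermite Zeros

Put $\eta_2=1$. For $n\ge3$, put

$$\eta_n=\sqrt{\xi_n^2-\tfrac12},\qquad\tau_n=\frac{\eta_n^2-\eta_{n-1}^2}{\eta_n^2+\eta_{n-1}^2}.$$

**Lemma B.4.** *For $n\ge3$ we have $(n-2)\xi_n^2\tau_n^2\le2$, $\ 0<\tau_n\le\frac12$, and $\xi_n^2-\xi_{n-1}^2\ge2$.*

*Proof.* For $n=3$ these follow from $\xi_2^2=1$, $\xi_3^2=3$ and $\tau_3=3/7$. Let $n\ge4$, and put $\delta_n=\xi_n-\xi_{n-1}$ and $\zeta_n=(\xi_n+\xi_{n-1})/2$.

Let $f=-\mathrm{He}_n/\mathrm{He}_n'$. Since $\mathrm{He}_n'=n\mathrm{He}_{n-1}$ and the zeros interlace, $f$ is positive on $(\xi_{n-1},\xi_n)$, with limits $+\infty$ and $0$ at the left and right ends. The equation $\mathrm{He}_n''=x\mathrm{He}_n'-n\mathrm{He}_n$ gives $-f'=1+xf+nf^2$. So $\varphi=1/(1+\sqrt nf)$ runs from $0$ to $1$, and

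$$\varphi'=\sqrt n\left(1-\frac{(2\sqrt n-x)f}{(1+\sqrt nf)^2}\right)\in\left[\frac{2\sqrt n+x}{4},\ \sqrt n\right].$$

Here we used $x\le2\sqrt n$ and $(1+\sqrt nf)^2\ge4\sqrt nf$. Integrating gives

$$\frac1{\sqrt n}\le\delta_n\le\frac4{2\sqrt n+\zeta_n}.$$

Now $\zeta_4>2$, and $\zeta_{n+1}-\zeta_n=(\delta_n+\delta_{n+1})/2\ge1/\sqrt{n+1}\ge\sqrt{n+1}-\sqrt n$. Hence $\zeta_n\ge\sqrt n$. It follows that $\xi_n^2-\xi_{n-1}^2=2\zeta_n\delta_n\ge2$ and that $\delta_n\le4/(3\sqrt n)$. Also,

$$
\tau_n=\frac{2\zeta_n\delta_n}{2\zeta_n^2+\delta_n^2/2-1}\le\frac{\delta_n/\zeta_n}{1-\frac1{2n}},\qquad
\frac{\xi_n}{\zeta_n}\le1+\frac2{3n},\qquad\sqrt{n-2}\le\sqrt n\Big(1-\frac1n\Big).
$$

Multiplying these,

$$\sqrt{n-2}\;\xi_n\tau_n\le\frac43\cdot\frac{1-\frac1{3n}}{1-\frac1{2n}}\le\frac{88}{63}<\sqrt2 .$$

This also gives $\tau_n^2\le1/\xi_4^2<1/4$. ∎

### B.5 Combining Large and Small Weights

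**Proposition B.5.** *Let $n\ge2$ and $m\ge\eta_n$. If the sources are unskewed and $(2n-1)$-wise independent, with $m_j\le m$, then*

$$H(u)\ge\frac{\eta_n}{m}\|u\|.$$

*The inequality is strict if $n\ge3$ and $u_2>0$.*

*Proof.* Normalise $\|u\|=1$ and induct on $n$. The case $n=2$ is Lemma B.3. Let $n\ge3$. If $u_2=0$, then $H(u)\ge1\ge\eta_n/m$. Otherwise put $c=u_1+u_2$. If $c>1$, pinning two sources gives $H(u)>1$. Two cases remain.

*Case 1: $\tau_n\le c\le1$.* Pin two sources and apply the induction hypothesis to the rest. Since $\eta_n/m\le1$ and $u_1^2+u_2^2<c^2$,

$$H(u)\ge c+\frac{\eta_{n-1}}m\sqrt{1-u_1^2-u_2^2}>\frac{\eta_n}m\Big(c+\frac{\eta_{n-1}}{\eta_n}\sqrt{1-c^2}\Big).$$

The bracket is at least $1$, because

$$\frac{\eta_{n-1}^2}{\eta_n^2}=\frac{1-\tau_n}{1+\tau_n}\ge\frac{1-c}{1+c}.$$

*Case 2: $c<\tau_n$.* Then $u_1<1/2$, so

$$q\le u_1^4+u_2^2(1-u_1^2)=u_2^2+u_1^2c(u_1-u_2)\le u_2^2+\frac{c(u_1-u_2)}4\le\frac{c^2}4 .$$

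The last step uses $c^2/4-u_2^2=\frac12(u_1-u_2)(c/2+u_2)$. Lemma B.4 now gives $(n-2)\xi_n^2q<1/2$. By Lemma B.3 with $\Gamma=0$, we obtain $H(u)>\eta_n/m$. ∎

Taking $m=\eta_n$ and applying Lemma B.1 proves Theorem 2.2(a).

### B.6 Skewed and Linearly Mixed Sources

Assume $k$-wise independence, $m_j\le m$ and $m_j|\gamma_j|\le\Gamma$. Put $J=k-2n+1$ and $B=(n-1)\Gamma/m^2$. When $0\le J<d$, put

$$P=\sum_{j\le J}u_j,\qquad\rho^2=\sum_{j>J}u_j^2,\qquad t=u_{J+1}.$$

Pin $J$ sources and apply Lemma B.3 to the rest. Their normalised weights have $q\le t^2/\rho^2$, so

$$H(u)\ge P+\frac{\xi_n}m\sqrt{\big(\rho^2-(n-2)t^2\big)_+}-Bt.\tag{6}$$

When the square root vanishes, (6) follows from pinning alone.

*Proof of Theorem 2.4(a).* Take $m=\xi_n$, so that $J\ge B+\sqrt n+1$. Let $\|u\|=1$ and $u_2>0$, so that $\sum_ju_j>1$. If the largest $\min(d,J+1)$ weights sum to more than $1$, pinning them gives $H(u)>1$.

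Otherwise $d>J+1$ and $0<t\le1/(J+1)$, and $t\le u_j\le1-t$ for $j\le J$. Put $X=\sum_{j\le J}u_j^2+(n-2)t^2$. Then

$$P-X\ge Jt(1-t)-(n-2)t^2\ge t\Big(J-\frac{J+n-2}{J+1}\Big)>t(J-1-\sqrt n)\ge Bt .$$

In particular $X<P\le1$. By (6),

$$H(u)\ge P+\sqrt{1-X}-Bt\ge P+1-X-Bt>1.$$

For the asymptotic statement, choose the least $n\ge2$ with $\xi_n\ge\max(m,\Gamma^{1/4})$, where $m$ now bounds the reaches, and use $\xi_n^2\sim4n$. ∎

*Proof of Theorem 3.1.* We first show that, in the coordinates $\bar s_j/a_j$, the convex hull of the data contains

$$K=\{c:\|c\|_\infty\le1,\ \|c\|\le\kappa\}.$$

Since $K$ is invariant under permutations and sign changes, it suffices to show that $H(u)\ge u^\top c$ for $c\in K$. Take $m=\xi_n/\kappa$. Then $B\le\kappa^2\Gamma$ and $J\ge4\kappa^2+2(\kappa\sqrt n+B)$.

If $d\le J$, pin every source. Otherwise (6) gives $H(u)\ge P+\kappa\rho-(\kappa\sqrt n+B)t$. At most $4\kappa^2$ entries of $c$ exceed $1/2$, so

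$$u^\top c\le P-\tfrac12(J-4\kappa^2)t+\kappa\rho\le H(u).$$

Now let $w$ be mixed. Put $\hat w_j=a_jw_j$ and $c=C\hat w/\sqrt{\hat w^\top C\hat w}$. The eigenvalue bound gives $\|c\|<\kappa$. The Cauchy–Schwarz inequality for $C$ gives $|c_j|<1$, since $C_{jj}=1$ and $\hat w$ is not a multiple of $e_j$. So $c$ is interior to $K$, and $h(w)>\hat w^\top c=\sqrt{w^\top Fw}$. Apply Lemma B.1. ∎

*Proof of Corollary 3.2.* By affine invariance we may work with $\bar s$. A parallelotope $\{x:|w_i^\top x-c_i|\le1,\ i\le d\}$ has volume $2^d/|\det(w_{ij})|$. If it contains the data, then

$$2\ge h(w_i)+h(-w_i)\ge2\Big(\sum_ja_j^2w_{ij}^2\Big)^{1/2},$$

and the second inequality is strict if $w_i$ is mixed. By Hadamard's inequality the volume is at least $\prod_j2a_j$. Equality requires $(a_jw_{ij})$ to be a signed permutation matrix, which forces every $c_i=0$. ∎

## C Datasets that Mix

With the marginals and the support fixed, $k$-wise independence is a linear condition on the probabilities. So when the marginal probabilities are rational, the examples below can be taken to be uniform samples with repeated points.

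### C.1 Removing a Corner

**Lemma C.1.** *Let $2\le k<d\le V$ and $0<p<1$. For all small $\varepsilon>0$ there is a $k$-wise independent law on $\{-1,0,V\}^d$, with marginal probabilities $(\varepsilon,1-p-\varepsilon,p)$, whose support omits exactly the points $-\mathbf 1_T$ with $|T|\ge k$.*

*Proof.* For each $T$ with $k\le|T|<d$, choose an index $i(T)\notin T$. Let $\nu_T$ be the product of signed measures with factor $\delta_{-1}-\delta_0$ at each $j\in T$, factor $\delta_0-\delta_V$ at $i(T)$, and factor $\delta_0$ elsewhere. For $|T|=d$, use only factors of the first kind. At least $k+1$ factors have total mass zero, so every marginal of $\nu_T$ on $k$ coordinates vanishes.

Start from the product law and process the sets $T$ in order of decreasing size. At each step subtract $c_T\nu_T$, where $c_T$ is the current mass at $-\mathbf 1_T$.

A point with exactly $j$ entries equal to $-1$ starts with mass $\Theta(\varepsilon^j)$. By downward induction $c_T=O(\varepsilon^{|T|})$, so the steps with $|T|>j$ change this mass by $O(\varepsilon^{j+1})$ and leave it positive. In particular, every $c_T$ is positive. A step with $|T|=j$ affects the point only if it is $-\mathbf 1_T$, which is removed, or $-\mathbf 1_T+Ve_{i(T)}$, which gains mass. Steps with $|T|<j$ do not affect it. ∎

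These sources are $(d-1)$-wise range independent, since any $d-1$ values can be completed by $V$. Every datapoint has $\sum_js_j\ge-(k-1)$. Suppose that the mean $b=pV-\varepsilon$ lies in $(0,1]$. Then $a_j=1+b>1$ and $h(-\mathbf 1)\le k-1+db$. By Lemma B.1, the sources mix if

$$k-1+db<\sqrt d.\tag{7}$$

*Proof of Theorem 2.1(b).* We have $k<1+\sqrt d<d$. Take $V=d$, then $p$ small, then $\varepsilon$ small. Inequality (7) holds. ∎

*Proof of Theorem 2.4(b).* Take $d=4k^2$ and $p=1/(4kV)$. Then $db<k$, so (7) holds. Let $V\to\infty$, with $\varepsilon\to0$ small enough for Lemma C.1. We have $a_j\to1+\frac1{4k}$, $\sigma_j^2\sim V/(4k)$ and $\langle\bar s_j^3\rangle\sim V^2/(4k)$. Hence $m_j\to0$ and

$$m_j|\gamma_j|=a_j|\langle\bar s_j^3\rangle|/\sigma_j^4\to4k+1.\qquad∎$$

### C.2 Prescribed Marginals

*Proof of Theorem 2.2(b).* Standardise and, if needed, reflect $\mu$ so that its minimum is $-m$. Its maximum is then at least $m$. Fix $t\in(\xi_n,m)$.

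Suppose that $\mu$ has $r+1$ atoms. Let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis of the centred functions in $L^2(\mu)$, with $\phi_1(x)=x$. The vector $Z_d=d^{-1/2}\sum_j\phi(s_j)$ is an invertible affine function of the counts of sources taking each value. Let $\Lambda_d$ be its set of possible values. Rounding counts shows that every point of $\mathbb R^r$ is a limit of points of $\Lambda_d$ as $d\to\infty$.

Let $\Phi(z)$ be the vector of all nonconstant monomials of degree at most $2n$, and let $N$ be a standard Gaussian vector in $\mathbb R^r$. Under the product law, $\langle\Phi(Z_d)\rangle\to\langle\Phi(N)\rangle$. Put $U=\{z:z_1>-t\}$.

*Step 1: $\langle\Phi(N)\rangle$ is interior to the convex hull of $\Phi(U)$.* If not, a separating hyperplane gives a nonzero polynomial $Q$ of degree at most $2n$, with $Q\ge0$ on $U$ and $\langle Q(N)\rangle=0$. Put $f(x)=\langle Q(x,N_2,\dots,N_r)\rangle$. This polynomial is nonnegative on $(-t,\infty)$, so its coefficient $c$ of $x^{2n}$ is nonnegative. It is not identically zero, since $Q>0$ on an open subset of $U$.

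Gauss–Hermite quadrature has positive weights $\omega_i$ at the $n$ zeros $x_i$ of $\mathrm{He}_n$, and is exact up to degree $2n-1$. Applying it to $f-c\,\mathrm{He}_n^2$ gives

$$0=\langle f(N_1)\rangle=c\,n!+\sum_i\omega_if(x_i).$$

Every $x_i\ge-\xi_n>-t$. Hence $c=0$, and each $x_i$ is a zero of $f$ of multiplicity at least two. Since $\deg f\le2n-1$, this forces $f=0$, a contradiction.

*Step 2: passage to finite $d$.* By Step 1, $\langle\Phi(N)\rangle$ is interior to the convex hull of finitely many points of $\Phi(U)$. This survives small perturbations of the target and of those points. So for large $d$, the product-law average $\langle\Phi(Z_d)\rangle$ is interior to the convex hull of $\Phi(\Lambda_d\cap U)$. It is therefore the average of $\Phi$ under some law giving positive mass to every point of $\Lambda_d\cap U$.

Draw the counts from this law, and assign the values to the $d$ sources uniformly at random. Given the counts, the probability of any pattern on $2n$ specified sources is a product of falling factorials of the counts, divided by $d(d-1)\cdots(d-2n+1)$. This is a polynomial of degree at most $2n$ in $Z_d$, and the same formula holds under the product law. So the sources are $2n$-wise independent with marginal $\mu$.

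Their support consists of all points of $(\operatorname{supp}\mu)^d$ with $\sum_js_j>-t\sqrt d$. Any $\lfloor d/2\rfloor$ values extend to such a point by giving the other sources their maximum. Finally, $h(-\mathbf 1)<t\sqrt d<m\sqrt d$, so the sources mix. ∎

### C.3 The Exact Order

*Proof of Corollary 2.3.* If $x$ has mean $0$, variance $1$ and third moment $0$, then

$$\langle(b-x)(1+x)^2\rangle=2(b-1).$$

So $\max x\ge1$, with equality only if $x$ is a fair sign. Applying this to both $x$ and $-x$ gives $m\ge1$ and identifies the case $m=1$.

For 4-wise independent fair signs, apply the same fact to $x=\sum_ju_jy_j$ with $\|u\|=1$. If $H(u)\le1$, then $1=\langle x^4\rangle=3-2\sum_ju_j^4$, so $u_2=0$. Hence $k^*\le4$.

On the other hand, take four fair signs conditioned to have product $1$. They are 3-wise independent. Each row $w$ of the orthogonal matrix $\frac12\mathbf 1\mathbf 1^\top-I$ satisfies $w^\top s=\pm1$. By (3), a multiple of this matrix is an optimum, and it is not modular. So $k^*=4$.

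For $m>1$, Theorem 2.2(b) at index $n-1$ gives $k^*\ge2n-1$. Theorem 2.2(a) at index $n$ gives the exact case. It always applies at index $n+1$, by Lemma B.4. The expansion follows from the classical formula $\xi_n=2\sqrt n-(\alpha+o(1))n^{-1/6}$ (Szegő, 1975, §6.32, rescaled to our normalisation). ∎

## D Energy of Mixed Codes

Let $\Sigma=M=I$, and suppose that $h(w)\ge b\|w\|$ for all $w$. By (2),

$$L(W)\ge(1+\lambda+b^2)\operatorname{Tr}G+\lambda\operatorname{Tr}G^{-1}\ge d\,\ell(b^2).\tag{8}$$

*Proof of Theorem 4.1(a).* Apply Proposition B.5 with $\max(m,\eta_n)$ in place of $m$. Since $\|u\|=m\|w\|$, we may take $b=\min(m,\eta_n)$ in (8). ∎

*Proof of Theorem 4.1(b).* Put $\varepsilon=k/(5d)$. We first build exchangeable $k$-wise independent Bernoulli$(\varepsilon)$ variables $R_1,\dots,R_d$ with $\sum_jR_j\le2k$. As in Appendix C.2, it suffices to find a law on $\{0,\dots,2k\}$ with the same first $k$ moments as the Binomial$(d,\varepsilon)$ law $(\beta_x)$.

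Let $p_0,\dots,p_k$ be the Lagrange basis polynomials for the nodes $0,\dots,k$. For each $x>2k$, replace the mass $\beta_x$ at $x$ by masses $\beta_xp_j(x)$ at the nodes $j$. This preserves the moments of orders $0$ to $k$. To check positivity, put $\theta=k/4\ge d\varepsilon/(1-\varepsilon)$. Then

$$|p_j(x)|\le\frac{x!}{(x-k)!\,j!\,(k-j)!},\qquad\frac{\beta_x}{\beta_j}\le\frac{j!}{x!}\,\theta^{x-j}.$$

Hence

$$\sum_{x>2k}\frac{\beta_x|p_j(x)|}{\beta_j}\le\frac{\theta^{k-j}}{(k-j)!}\sum_{i>k}\frac{\theta^i}{i!}\le e^\theta4^{-k}e^{4\theta}=\Big(\frac{e^{5/4}}4\Big)^k<1,$$

so the masses at the nodes remain positive.

Set $s_j=mR_j\epsilon_j$, where $m=\varepsilon^{-1/2}$ and the $\epsilon_j$ are independent fair signs, independent of $R$. These sources have the stated marginals and independence. The largest possible value of $\sum_jR_j$ is $2k$, so $h(w)$ is $m$ times the sum of the $2k$ largest $|w_j|$.

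Since $2k<\sqrt d$, we have $\min(r,2k)\ge2k\sqrt{r/d}$ for $1\le r\le d$, with equality only at $r=d$. By (4),

$$h(w)\ge\frac{2km}{\sqrt d}\|w\|=\sqrt{20k}\,\|w\|,$$

with equality exactly when all the $|w_j|$ are equal.

A suitably scaled $d\times d$ Hadamard matrix gives equality in both steps of (8). So the optimal cost is exactly $d\,\ell(20k)$. Every optimum must then give equality in the first step, so each of its rows has entries of equal magnitude. ∎
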